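# Near-Optimal Quantum Sampling Algorithms for Frequency Estimation and Linear Queries in Distributed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $N$ items are spread over $n$ nodes, and a coordinator wants their global frequencies to within $\varepsilon N$. Sampling achieves this with $O(n+\sqrt n/\varepsilon)$ communication, and classical interaction cannot remove the factor $\sqrt n$. We determine the cost when the links carry qubits, assuming noiseless links, known local totals, and message lengths fixed in advance. Up to logarithmic factors, and for a large enough universe and $N$, the optimal cost is $n+\sqrt n/\varepsilon$ in one round, $n+n^{1/4}/\varepsilon$ in two rounds, and $n+1/\varepsilon$ in three or more. Our main result extends the last bound to every finite family of linear queries. We define a quantity $B$ from the subdeterminants of the normalized query matrix and give a three-round algorithm of cost $\tilde O(n+B)$. For large $N$, every algorithm needs $\Omega(n+B)$ qubits, even with unlimited rounds and prior entanglement. In particular, for quantiles and range counting, the number of nodes enters the cost only additively, up to logarithmic factors.**

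## I. Introduction

A data set is divided among $n$ nodes, and a coordinator wishes to know approximately how often each item occurs, or how many items fall in each of a family of ranges. If one node held all the data, it could send a small summary: about $1/\varepsilon$ words suffice for frequencies or quantiles. Dividing the data makes the task more expensive. Each node commits its own error, the errors accumulate, and so each node must be more accurate than the final answer.

This paper shows that the extra cost is a feature of classical communication. A node can send a random sample in superposition, and the contributions of all nodes can then be added before any error is committed. Three rounds of such messages are essentially optimal for every family of counting queries.

### A. Problem definition

Items come from a universe $[u]$. Node $j$ holds $x_{i,j}$ copies of item $i$, and $x_j$ denotes its vector of counts. We write
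$$y=\sum_j x_j,\qquad N_j=\sum_i x_{i,j},\qquad N=\sum_j N_j,\qquad p=y/N.$$
Throughout, $n,u\ge2$ and $0<\varepsilon\le1/4$.

In *frequency estimation*, the coordinator outputs $Y_1,\dots,Y_u$ such that $\Pr[|Y_i-y_i|\le\varepsilon N]\ge2/3$ for each $i$.

A *query family* is a public matrix $A\in[-1,1]^{Q\times u}$. To answer it, the coordinator must output a vector within $\ell_\infty$ distance $\varepsilon$ of $Ap$ with probability at least $2/3$. All $Q$ answers must thus be correct at once. We call $A$ *normalized* if its largest absolute entry is 1 and some item, the *blank*, has a zero column. Any family whose columns are not all equal can be normalized by subtracting one column from every column and rescaling both $A$ and the error.

Each node has a noiseless two-way quantum link to the coordinator. In a *round*, either the nodes send messages or the coordinator does, and the nodes send last. The *cost* is the total number of qubits sent. Local computation is free, and shared randomness is allowed. Our algorithms use no prior entanglement.

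We treat the totals $N_j$ as public parameters. In our algorithms node $j$ needs only $N_j$ and $N$, so unknown totals would add two classical rounds and $O(n\log N)$ bits. Message lengths may depend on the public parameters and on nothing else. This is the usual *oblivious* model of multiparty quantum communication [18]. Lower bounds refer to the worst choice of totals.

The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n,u,Q,1/\varepsilon$. Logarithms are base 2, and $\iota=\sqrt{-1}$.

### B. Preliminaries and previous results

Huang, Yi, Liu and Chen [15] studied algorithms that report a local count $x$ with probability $g(x)$. They showed that the linear function $g_1(x)=\sqrt n\,x/\varepsilon N$ costs $O(n+\sqrt n/\varepsilon)$. They also showed that a function $g_2$, which equals $nx^2/(\varepsilon N)^2$ for small $x$, is the best sampling function on every input. They asked for the complexity of the problem when the algorithm is unrestricted.

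For classical links, Woodruff and Zhang [27] proved that heavy hitters and quantiles require $\Omega(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$ bits in any number of rounds. Huang and Yi [14] then gave classical bounds for general range spaces in terms of discrepancy.

We use three groups of standard facts.

*Tail bound.* If $X$ is Poisson or a sum of independent indicators, with mean at most $\mu$, then
$$\Pr[X\ge\ell]\le2^{-\ell}\qquad\text{for }\ell\ge6\mu. \tag{1}$$
So $X$ exceeds $\mathrm{cap}(\mu)=\lceil6\mu+\log n+20\rceil$ with probability at most $2^{-20}/n$.

*Coherent states* [26]. Let $|m\rangle$, $m\in\mathbb N^k$, be an orthonormal basis indexed by the multisets over $k$ symbols. For $\alpha\in\mathbb C^k$, the coherent state is
$$|\alpha\rangle=e^{-\|\alpha\|^2/2}\sum_m\prod_{s=1}^k\frac{\alpha_s^{m_s}}{\sqrt{m_s!}}\,|m\rangle .$$
It is a Poisson sample in superposition. If measured, it gives a multiset whose size is Poisson with mean $\|\alpha\|^2$. For each $\beta\in\mathbb C^k$ there is a unitary *displacement*, and for each $k\times k$ unitary matrix $U$ there is a unitary *rotation*. They act on all coherent states by
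$$|\alpha\rangle\mapsto e^{\iota\,\mathrm{Im}\sum_s\bar\alpha_s\beta_s}\,|\alpha+\beta\rangle
\qquad\text{and}\qquad|\alpha\rangle\mapsto|U\alpha\rangle . \tag{2}$$

*Information* (see [25]). Let $Z=(Z_1,\dots,Z_d)$ be independent bits, let $X$ be a quantum register, and let $\mathrm I$ denote mutual information.

- **(I1)** $\sum_i\mathrm I(Z_i;X)\le\mathrm I(Z;X)\le\sum_i\mathrm I(Z_i;X\mid Z_{-i})$. If the bits are uniform and each can be guessed from $X$ with probability at least $0.6$, then Fano's inequality gives $\mathrm I(Z;X)\ge d/35$.
- **(I2)** Adding $\ell$ qubits to $X$ increases $\mathrm I(Z;X)$ by at most $2\ell$. Hence a party must send at least $d/70$ qubits to convey $d$ uniform bits as in (I1), regardless of interaction and entanglement [6].
- **(I3)** Suppose $X$ has state $\omega_b$ when a bit equals $b$. If the bit is uniform, its mutual information with $X$ is at most $\frac12\|\omega_0-\omega_1\|_1$ [5]. If the bit is 1 with probability $q\le1/2$, the information is at least $q\delta/2$. Here $\delta=2-2\|\sqrt{\omega_0}\sqrt{\omega_1}\|_1$ is the squared Bures distance.

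For the last claim, relative entropy dominates squared Bures distance, so the triangle inequality gives $\delta/4$ at $q=1/2$. Concavity in $q$ gives the general case.

### C. Our results

Let $\Delta_h$ be the largest value of $|\det M|^{1/h}$ over the $h\times h$ submatrices $M$ of $A$, or 0 if there are none. Define
$$B=\max\{kh:\ k,h\text{ positive integers},\ k\le n,\ \Delta_h\ge12\,\varepsilon kh\}, \tag{3}$$
with $B=0$ if no pair qualifies. A qualifying pair identifies $k$ nodes, each of which can be forced to convey $h$ bits.

Our main result, in Section IV, is that this obstruction and the need to hear from the nodes are the only ones. *For every normalized query family and all large enough $N$, the optimal cost is $\tilde\Theta(n+B)$, and three rounds attain it.*

As a consequence, all frequencies, all quantiles, and all orthogonal range counts in fixed dimension can be obtained with $\tilde O(n+1/\varepsilon)$ qubits. For frequencies and quantiles with $n=1/\varepsilon$, this is $\tilde O(n)$ qubits against $\Omega(n^{3/2})$ classical bits.

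For frequency estimation, Sections III and V determine the cost for every number of rounds. The table assumes $u\ge1/\varepsilon$ and large enough $N$. Its first upper bound is that of [15].

| Rounds | Optimal cost |
|---|---|
| one, without prior entanglement | $\tilde\Theta(n+\sqrt n/\varepsilon)$ |
| two, with or without prior entanglement | $\tilde\Theta(n+n^{1/4}/\varepsilon)$ |
| three or more, with or without prior entanglement | $\tilde\Theta(n+1/\varepsilon)$ |

Thus the three rounds in the main result cannot be reduced to two.

Both sampling functions of [15] reappear, each divided by $\sqrt n$. The three-round algorithm samples at a rate of order $x/\varepsilon N$. The two-round algorithm samples at a rate of order $\sqrt n\,x^2/(\varepsilon N)^2$.

## II. Related work

Reading a vector from a linear phase by a Fourier transform is due to Jordan [17]. Van Apeldoorn [1] used this idea to estimate a distribution in $\ell_\infty$ with $\tilde O(1/\varepsilon)$ oracle queries, and Cornelissen et al. [7] used it for multivariate means. The phase needed in Section III could also be built by running the oracle conversion of Gilyén et al. [10] over each link, but the number of rounds would grow with the parameters.

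The phase produced by a sequence of displacements is familiar from the design of quantum gates [23, 24]. Coherent states were used as short messages by Arrazola and Lütkenhaus [2]. Our two-round primitive is close to the distributed displacement sensor of Zhuang et al. [29], where the resource counted is the energy of the probe. The proof of Lemma 5.2 adapts the purification method of Fujiwara and Imai [9], which was used in [8] to show that loss limits quantum metrology. Our links have no loss, and we introduce erasures only in the analysis.

Le Gall and Suruga [18] proved oblivious multiparty lower bounds by examining one link at a time, as we do in Theorem 4.5. Earlier work on quantum aggregation includes gains of the superdense-coding type for exact sums [28], and inner-product tests by amplitude estimation over many rounds [12]. We know of no earlier tight quantum bounds for the problems studied here.

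The quantities $\Delta_h$ come from the determinant bound of Lovász, Spencer and Vesztergombi [19], which Matoušek [21] showed to be nearly tight for hereditary discrepancy. Comparing Gaussian noise with a volume lower bound is a central method in differential privacy [13, 22]. Lemma 4.3 is a decomposition in the spirit of [21, 22], and Lemma 4.2 uses the maximum-volume principle [11].

## III. A Three-Round Sampling Algorithm

Suppose the coordinator has a control register with basis states $|z\rangle$, and has chosen a vector $\theta(z)\in\mathbb R^u$ for each $z$. A *phase query* is the operation
$$|z\rangle\mapsto e^{\iota\langle\theta(z),y\rangle}|z\rangle .$$
We first implement it with a linear sampling function.

*Lemma 3.1:* Suppose $\|\theta(z)\|_\infty\le g$ for all $z$. An algorithm that makes one phase query can be run in three rounds with $O((gN+n\log n)\log u)$ qubits, losing at most $0.01$ in success probability. The coordinator may choose $\theta$ and the control state after the first round.

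*Proof:* We first ignore message lengths. Each item has two symbols. We follow their amplitudes for one item $i$, one node $j$ and one value of $z$. Put $a=\sqrt{g\,x_{i,j}}$ and $\varphi=\theta_i(z)/g\in[-1,1]$.

1) The node sends the coherent state with amplitudes $a(1,0)$.

2) Controlled on $z$, the coordinator applies a rotation taking $(1,0)$ to $(-\iota\varphi,\sqrt{1-\varphi^2})$, and returns the message. This does not require knowing $a$.

3) The node displaces by $a(1,0)$ and sends the message again. By (2), the state gains the phase $e^{\iota\varphi a^2}$, and its amplitudes become $a(1-\iota\varphi,\sqrt{1-\varphi^2})$.

The vector $(1-\iota\varphi,\sqrt{1-\varphi^2})$ has length $\sqrt2$ for every $\varphi$. So the coordinator can rotate it to $(\sqrt2,0)$, again controlled on $z$. The messages are now independent of $z$ and can be discarded. The accumulated phase is
$$\sum_{i,j}\theta_i(z)\,x_{i,j}=\langle\theta(z),y\rangle .$$

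Next we bound the lengths. For each $z$, every message on link $j$ has Poisson size with mean at most $2gN_j$. Before each transmission, the sender measures whether the size is at most $\ell_j=\mathrm{cap}(2gN_j)$, and sends a failure symbol if it is not. There are at most $(2u+1)^{\ell_j}$ admissible multisets, so $O(\ell_j\log u)$ qubits suffice.

In each round, the part of the ideal state that violates some cap has norm at most $2^{-10}$. By the triangle inequality, the final vector on the branch without failures is within $3\cdot2^{-10}$ of the ideal one. The success probability therefore drops by at most $6\cdot2^{-10}<0.01$. ■

Infinite-dimensional local registers are only a convenience, here and below. Since the messages are finite-dimensional, induction on the rounds confines each party's memory to a finite-dimensional subspace.

*Theorem 3.2:* Frequency estimation can be solved in three rounds with $O((1/\varepsilon+n\log n)\log u)$ qubits.

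*Proof:* Let $K=\lceil2/\varepsilon\rceil$. Prepare the uniform superposition over $z\in\{0,\dots,K-1\}^u$, and take $\theta(z)=\pi z/N$ and $g=\pi K/N$. The phase query produces
$$\bigotimes_{i=1}^u\frac1{\sqrt K}\sum_{z_i=0}^{K-1}e^{2\pi\iota z_i\,y_i/(2N)}|z_i\rangle .$$
Apply the inverse Fourier transform to each factor and measure. For each $i$, this gives $y_i/2N$ to within $1/K$ modulo 1, with probability at least $8/\pi^2>0.81$ [4]. Since $y_i/2N\in[0,1/2]$, we obtain $y_i$ to within $2N/K\le\varepsilon N$. Now apply Lemma 3.1. ■

*Theorem 3.3:* If $u\ge1/\varepsilon$ and $N$ is large enough, frequency estimation costs $\Omega(n+1/\varepsilon)$, with any number of rounds and any prior entanglement.

*Proof:* First make the totals as equal as possible. Nodes that never send a message cannot affect the output distribution. They hold at most $2\varepsilon N\le N/2$ items, since otherwise switching all their items from 1 to 2 would make the algorithm fail on one of the two inputs. Each node holds at most $2N/n$ items, so at least $n/4$ nodes send a message.

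Next give all the data to one node. Let each of $d=\lfloor1/(3\varepsilon)\rfloor$ items have count $0$ or $\lfloor3\varepsilon N\rfloor$, independently and uniformly, and pad with one further item. The output reveals each choice with probability at least $2/3$. By (I2), the node sends at least $d/70$ qubits. ■

## IV. A Near-Optimal Algorithm for Every Query Family

*Theorem 4.1:* Every query family $A\in[-1,1]^{Q\times u}$ can be answered in three rounds with $O((n+B)\Lambda^4)$ qubits, where $\Lambda=\log(nuQ/\varepsilon)$.

We will split $A$ into three parts. The nodes evaluate the first directly, a phase query estimates the second, and an ordinary sample estimates the third. Set
$$m=n+B,\qquad\tau=24\,\varepsilon m,\qquad H=1+\ln m .$$
We write $A_I$ for the rows of $A$ indexed by $I$, and $A_{IJ}$ for their restriction to the columns $J$.

*Lemma 4.2:* We can write $A=CA_I+A'$, where $|I|<m/n$, the entries of $C$ lie in $[-1,1]$, and every $h\times h$ minor of $A'$ with $h\le m$ has absolute value at most $\tau^h$.

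*Proof:* Let $m/n\le h\le2m$ and $k=\lceil m/h\rceil$. Then $k\le n$ and $B<m\le kh\le2m$. So the pair $(k,h)$ does not qualify in (3), and
$$\Delta_h<12\varepsilon kh\le\tau. \tag{4}$$

Among all $I,J$ with $|I|=|J|\le2m$, choose a pair maximizing $|\det A_{IJ}|/\tau^{|I|}$. The empty pair has value 1, so (4) forces $|I|<m/n$.

Put $C=A_{[Q]J}A_{IJ}^{-1}$ and $A'=A-CA_I$, with $A'=A$ if $I$ is empty. By Cramer's rule and maximality, the entries of $C$ lie in $[-1,1]$. The matrix $A'$ vanishes on the rows $I$ and on the columns $J$. If $I',J'$ have size $h\le m$ and are disjoint from $I,J$ respectively, the Schur complement formula and maximality give
$$|\det A'_{I'J'}|=\frac{|\det A_{I\cup I',\,J\cup J'}|}{|\det A_{IJ}|}\le\tau^h .$$
■

*Lemma 4.3:* For every nonempty set $W$ of rows, we can write $A'_W=LR+E$ so that the rows $L_q$ of $L$, the columns $R_i$ of $R$, and the entries of $E$ satisfy, for every item $i$,
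$$\frac1{|W|}\sum_{q\in W}\|L_q\|^2\le H,\qquad
\|R_i\|^2\le e\tau^2H,\qquad
\frac1{|W|}\sum_{q\in W}E_{qi}^2\le\frac{e\tau^2}{m}.$$

*Proof:* Give $\mathbb R^W$ the inner product $\langle a,b\rangle=|W|^{-1}\sum_qa_qb_q$, and let $a_i$ be the columns of $A'_W$. For $t=1,\dots,m$, choose the column farthest from the span of $f_1,\dots,f_{t-1}$. Let $d_t$ be its distance and let $f_t$ be its normalized residual, with $f_t=0$ if $d_t=0$. The distances are nonincreasing.

The Gram determinant of the first $h$ chosen columns is $(d_1\cdots d_h)^2$. By Cauchy–Binet and Lemma 4.2,
$$d_h^{2h}\le(d_1\cdots d_h)^2\le|W|^{-h}\binom{|W|}{h}\tau^{2h}\le\frac{\tau^{2h}}{h!}.$$
Hence $d_h^2\le e\tau^2/h$.

Define $L_{qt}=f_t(q)/\sqrt t$ and $R_{ti}=\sqrt t\,\langle a_i,f_t\rangle$. The average of $\|L_q\|^2$ is at most $\sum_{t\le m}1/t\le H$. Moreover,
$$\|R_i\|^2=\sum_{h=1}^m\sum_{t=h}^m\langle a_i,f_t\rangle^2\le\sum_{h=1}^md_h^2\le e\tau^2H .$$
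Finally, $LR_i$ is the projection of $a_i$ onto the span of all the $f_t$. So column $i$ of $E$ has squared norm at most $d_m^2\le e\tau^2/m$ in this inner product. ■

*Lemma 4.4:* Fix $\Gamma,\sigma>0$. Suppose that after the first round the coordinator chooses $r_1,\dots,r_u\in\mathbb R^k$, each of norm at most $\Gamma$. An algorithm that uses one sample of
$$\sum_ip_ir_i+\mathcal N(0,\sigma^2\,\mathrm{Id})$$
can be run in three rounds with $O\big((\Gamma\sqrt{\log u}/\sigma+n\log n)\log u\big)$ qubits, losing at most $0.02$ in success probability.

*Proof:* Prepare the control state with wave function proportional to $e^{-\|z\|^2/4}$ on $\mathbb R^k$. Measuring $z$ would give a standard Gaussian, and measuring in the Fourier basis would give $\mathcal N(0,\mathrm{Id}/4)$. The phase query with
$$\theta_i(z)=\frac{\langle z,r_i\rangle}{2\sigma N}$$
shifts the latter distribution by $\sum_ip_ir_i/(2\sigma)$. Multiplying the outcome by $2\sigma$ gives the required sample.

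To apply Lemma 3.1, clip each $\theta_i(z)$ to $[-g,g]$, where
$$g=\frac{\Gamma\sqrt{2\ln(2\cdot10^6u)}}{2\sigma N}.$$
The values of $z$ at which any clipping occurs have Gaussian measure at most $10^{-6}$. Clipping therefore moves the state by at most $0.002$ in norm, and changes probabilities by less than $0.01$. ■

Lemma 4.3 controls only an average over the queries, and which queries have a small residual depends on the data. The coordinator will identify those queries from a classical sample and recurse on the others. The recursion needs no further interaction, because the nodes in Lemma 3.1 do not have to know what is being measured.

We use the empirical Bernstein inequality [3]. Take $M$ independent, identically distributed observations in an interval of length $b$, and let $V$ be their mean squared deviation from the sample mean. With probability at least $1-3e^{-\lambda}$, the sample mean is within
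$$\sqrt{2V\lambda/M}+3b\lambda/M \tag{5}$$
of the expectation.

*Proof of Theorem 4.1:* Let $S=\lfloor\log Q\rfloor+1$, $\lambda=\ln(200Q)$ and $M=\lceil c\,mH\lambda\rceil$, where $c$ is a large absolute constant. In the first round, the nodes send the messages of steps 1 and 2, together with their first messages from Lemma 4.4. The parameters $\Gamma,\sigma$ are given in step 4 and do not depend on the data.

1) *The direct part.* Take the decomposition of Lemma 4.2. For each $q\in I$, node $j$ sends $(Ax_j)_q/N$ to within $\varepsilon/(3n|I|)$. The coordinator then knows $CA_Ip$ to within $\varepsilon/3$ in every coordinate. Since $n|I|<m$, this costs $O(m\Lambda)$ bits.

2) *The sample.* Each nonempty node $j$ sends $\mathrm{cap}(SMN_j/N)$ independent uniform samples of its multiset. The coordinator draws $SM$ independent node indices with probabilities $N_j/N$, and for each draw takes an unused sample of that node. This simulates $S$ batches of $M$ independent samples from $p$. By (1), the probability that some node's supply runs out is at most $2^{-20}$. The cost is $O(m\Lambda^4)$ bits.

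3) *Assigning the queries.* Let $W_1=[Q]$. In stage $s$, the coordinator applies Lemma 4.3 to $W_s$ and obtains $L^s,R^s,E^s$. It declares $q\in W_s$ *settled* if

- $\|L^s_q\|^2\le4H$, and
- the average of $(E^s_{qi})^2$ over the samples $i$ of batch $s$ is at most $4e\tau^2/m$.

The unsettled rows form $W_{s+1}$. By Lemma 4.3 and Markov's inequality, each condition fails for at most a quarter of $W_s$, whatever the batch contains. So all rows are settled within $S$ stages, and $\sum_s|W_s|\le2Q$.

For a row settled in stage $s$, we estimate $(E^sp)_q$ by the mean of $E^s_{qi}$ over batch $s$. To analyze this, condition on the earlier batches, which determine $W_s$ and $E^s$. Every row that meets the first condition satisfies
$$|E^s_{qi}|\le|A'_{qi}|+\|L^s_q\|\,\|R^s_i\|\le\tau+2\sqrt e\,\tau H\le5\tau H .$$
So (5), with $b=10\tau H$, holds for all such rows in all stages, except with probability $2Q\cdot3e^{-\lambda}=0.03$. A settled row also has $V\le4e\tau^2/m$. Its error is then at most
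$$\frac{\tau}{m}\left(\sqrt{\frac{8e}{c}}+\frac{30}{c}\right),$$
which is at most $\varepsilon/3$ for large $c$, since $\tau/m=24\varepsilon$.

4) *The phase query.* Let $r_i$ be the concatenation of the columns $R_i^s$ over all stages. Its norm is at most $\Gamma=\tau\sqrt{eHS}$. Apply Lemma 4.4 with $\sigma=\varepsilon/(6\sqrt{2H\lambda})$ to obtain a noisy copy of every $R^sp$.

For a row $q$ settled in stage $s$, multiply the copy of $R^sp$ by $L^s_q$. The error is Gaussian with standard deviation at most $\varepsilon/(3\sqrt{2\lambda})$. All these errors are at most $\varepsilon/3$, except with probability $2Qe^{-\lambda}=0.01$. Since $B\le nu$, we have $H=O(\Lambda)$ and $\Gamma/\sigma=O(m\Lambda^2)$. This step therefore costs $O(m\Lambda^4)$ qubits.

For a row settled in stage $s$,
$$(Ap)_q=(CA_Ip)_q+L^s_qR^sp+(E^sp)_q .$$
The coordinator adds its three estimates. Every answer is within $\varepsilon$, except with probability at most $2^{-20}+0.03+0.01+0.02<1/3$. ■

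We now show that no algorithm does substantially better on any family.

*Theorem 4.5:* Let $A$ be normalized and $N\ge\max\{n,2u/\varepsilon\}$. Answering $A$ costs $\Omega(n+B)$, with any number of rounds and any prior entanglement.

*Proof:* The bound $n/4$ follows as in Theorem 3.3, by switching between the blank and an item whose column has an entry $\pm1$.

Now suppose $B>0$. Let $k,h$ attain (3), and let $|\det A_{IJ}|=\Delta_h^h$. Give each of $k$ nodes a total of at least $\lfloor N/k\rfloor$. Fix one such node $j$, and let all other nodes hold only blanks.

For $v$ in the simplex $\{v\in\mathbb R^J_{\ge0}:\sum_iv_i\le1\}$, give node $j$ exactly $\lfloor v_iN/k\rfloor$ copies of each $i\in J$, padded with blanks. The answers on the rows $I$ are then within $h/N\le\varepsilon/2$ of $A_{IJ}v/k$.

The image of the simplex under $v\mapsto A_{IJ}v/k$ has volume
$$\frac{(\Delta_h/k)^h}{h!}\ge\left(\frac{\Delta_h}{kh}\right)^h\ge(12\varepsilon)^h .$$
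Take a maximal subset of this image with pairwise $\ell_\infty$ distances greater than $3\varepsilon$. The cubes of side $6\varepsilon$ around its points cover the image, so it has at least $2^h$ points.

The corresponding inputs have answers more than $2\varepsilon$ apart, so the output identifies the input of node $j$ with probability at least $2/3$. Regard the coordinator and the other nodes as one party. By (I2), node $j$ sends at least $h/70$ qubits.

The totals, and hence the message lengths, are the same for all $k$ choices of $j$. Summing over them gives $B/70$. ■

Let $\mathrm{disc}(b)$ be the maximum, over sets $J$ of at most $b$ columns, of $\min_{\chi\in\{\pm1\}^J}\|A_{[Q]J}\chi\|_\infty$.

*Corollary 4.6:* For every $n$ we have $6\varepsilon B\le\mathrm{disc}(B)$. Consequently, for a universe of $u$ points in a fixed dimension $d$, three rounds suffice to answer:

- all frequency, rank and orthogonal range counting queries with $\tilde O(n+1/\varepsilon)$ qubits;
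- all halfspace counting queries with $\tilde O(n+\varepsilon^{-2d/(d+1)})$ qubits.

*Proof:* The determinant bound [19] states that $\Delta_h\le2\,\mathrm{disc}(h)$. If $B=kh$ attains (3), then $12\varepsilon B\le\Delta_h\le2\,\mathrm{disc}(B)$.

The function $\mathrm{disc}(b)$ is $O(1)$ for singletons and intervals, polylogarithmic in $b$ for boxes, and $O(b^{1/2-1/(2d)})$ for halfspaces [20]. Each of these families has $u^{O(d)}$ distinct queries. Now apply Theorem 4.1. ■

## V. Reducing the Number of Rounds

We return to frequency estimation. In a two-round algorithm the coordinator speaks first, so its message cannot be concentrated on the items that a node holds. A quadratic sampling function now takes the place of the linear one.

*Theorem 5.1:* Frequency estimation can be solved in two rounds with $O((n^{1/4}/\varepsilon+n\log n)\log(nu/\varepsilon))$ qubits.

*Proof:* We first implement a phase query to $\sum_jx'_j$, for real vectors $x'_j$ held by the nodes. Fix $c>0$. Controlled on $z$, the coordinator sends each node the state $|\alpha\rangle$ with $\alpha=-\iota\theta(z)/(2c)$. Node $j$ displaces it by $cx'_j$ and returns it. The coordinator then displaces it by $-\alpha$.

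By (2), each of these two displacements contributes the phase $\langle\theta(z),x'_j\rangle/2$. The remaining state $|cx'_j\rangle$ does not depend on $z$. Both messages have Poisson size with mean at most
$$\frac{\|\theta(z)\|^2}{4c^2}+c^2\|x'_j\|^2 . \tag{6}$$
Given a public bound on (6), they can be capped as in Lemma 3.1.

Let $a=\lceil n^{1/4}\rceil$ and $k=\lceil1/(\varepsilon a)\rceil$. In its first message the coordinator also sends a universal hash function from $[u]$ to $k$ buckets. Each node adds up its counts within each bucket and does three things.

1) It reports every bucket count greater than $\varepsilon N/a$, to within $\varepsilon N/(4n)$. Node $j$ has at most $aN_j/(\varepsilon N)$ such counts.

2) It lets $x'_j$ be the vector of its remaining bucket counts, so that $\|x'_j\|^2\le\varepsilon NN_j/a$, and takes part in the phase query with $c=a/(\varepsilon N)$. The coordinator uses the control state of Theorem 3.2 on the $k$ buckets, with $K=\lceil8/\varepsilon\rceil$.

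3) It sends each occurrence of each original item independently with probability $r=\min\{1,80a/(\varepsilon N)\}$, subject to the limit $\mathrm{cap}(rN_j)$.

In step 2 we have $\|\theta(z)\|^2=O(k/(\varepsilon N)^2)$, so (6) is at most $O(k/a^2)+aN_j/(\varepsilon N)$. Summed over the nodes, this is
$$O(nk/a^2+a/\varepsilon)=O(n+a/\varepsilon).$$
Steps 1 and 3 send $O(a/\varepsilon+n\log n)$ entries. This proves the cost bound.

Now fix an item $i$. Steps 1 and 2 give the total of its bucket to within $\varepsilon N/2$, with probability at least $0.8$. Step 3, before capping, gives an unbiased estimate of the total of the *other* items in that bucket. Their expected total is at most $N/k$. The mean squared error is therefore zero if $r=1$, and otherwise at most $N/(kr)\le(\varepsilon N)^2/80$. This estimate is within $\varepsilon N/2$ with probability at least $0.95$.

The difference of the two estimates is within $\varepsilon N$ of $y_i$ with probability at least $0.75-2^{-20}$. ■

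The lower bound rests on erasing a small random fraction of the messages. By (I2), this removes little information when the messages are short. The next lemma shows that after the erasures, the effects of different nodes add in squares, as independent sampling errors do.

Let $\psi$ be a pure state shared by the nodes and the coordinator. For each $j$, let $V_j^0,V_j^1$ be isometries from the share of node $j$ to a message register and a discarded register. Put
$$\delta_j=\|(V_j^1-V_j^0)\psi\|^2 .$$
Each node independently applies $V_j^1$ with probability $q$, and $V_j^0$ otherwise. Each message is then independently replaced by an erasure symbol with probability $\kappa$. Let $\omega(q)$ be the joint state of the messages and the coordinator's share.

*Lemma 5.2:* Let $0<\rho\le\rho+\eta\le1/2$. Suppose that either

- (a) $\kappa=\rho$; or
- (b) $\kappa=0$, all shares are one-dimensional, and every $(V_j^0)^\dagger V_j^1$ is real.

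Then
$$\tfrac12\|\omega(\rho+\eta)-\omega(\rho)\|_1\le\eta\sqrt{\frac2\rho\sum_j\delta_j}.$$

*Proof:* Fix $q\in[\rho,\rho+\eta]$, and drop the subscript $j$ for the moment. Let $V^\perp$ be the isometry that moves the node's share into the discarded register and outputs the erasure symbol. Put $c_0=(1-\kappa)(1-q)$ and $c_1=(1-\kappa)q$. Using a three-valued flag that is also discarded, the node's channel is implemented by the isometry
$$V=\sqrt{c_0}\,|0\rangle V^0+\sqrt{c_1}\,|1\rangle V^1+\sqrt\kappa\,|{\perp}\rangle V^\perp .$$
Let $G=V^1-V^0$ and
$$T=(V^0+V^1)^\dagger G=(V^0)^\dagger V^1-(V^1)^\dagger V^0 .$$
Then $T^\dagger=-T$ and $\|T\psi\|\le2\|G\psi\|$. Define
$$D=\frac{1-\kappa}{2}\left(\frac{|0\rangle G}{\sqrt{c_0}}+\frac{|1\rangle G}{\sqrt{c_1}}-\frac{|{\perp}\rangle V^\perp T}{\sqrt\kappa}\right).$$
In case (b) we have $T=0$ and omit the last term. The operator $D$ has three properties.

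First, $V^\dagger D=\frac{1-\kappa}2(T-T)=0$.

Second, in case (a),
$$\|D\psi\|^2\le\delta\left(\frac1{4q(1-q)}+\frac1\kappa\right)\le\frac{2\delta}\rho .$$
In case (b) the term $1/\kappa$ is absent, and the same bound holds.

Third, write $\mathrm{Tr}'$ for the trace over the discarded registers. For every operator $P$ on the node's share,
$$\mathrm{Tr}'\big(DPV^\dagger+VPD^\dagger\big)=(1-\kappa)\,\mathrm{Tr}'\big(V^1P(V^1)^\dagger-V^0P(V^0)^\dagger\big).$$
Indeed, the flags 0 and 1 together give the right side, and the erasure flag contributes a multiple of $\mathrm{Tr}(TP+PT^\dagger)=0$. The right side is the derivative of the node's channel with respect to $q$.

Now let $\Psi=(\bigotimes_jV_j)\psi$, and let $v_j$ be the same vector with $V_j$ replaced by $D_j$. By the first property, the $v_j$ are pairwise orthogonal. By the second, $v=\sum_jv_j$ satisfies $\|v\|^2\le\frac2\rho\sum_j\delta_j$. By the third and the product rule,
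$$\omega'(q)=\mathrm{Tr}'\big(|v\rangle\langle\Psi|+|\Psi\rangle\langle v|\big).$$
Hence $\|\omega'(q)\|_1\le2\|v\|$. Integrating over $q$ completes the proof. ■

*Theorem 5.3:* Consider a frequency estimation algorithm of one of two kinds:

- (a) two rounds with arbitrary prior entanglement, in which case let $t=n^{1/4}$;
- (b) one round without prior entanglement, in which case let $t=\sqrt n/2$.

Suppose that $t\ge20$, $t/\varepsilon\ge26\,n\log n$, $u\ge1/\varepsilon$, and $N$ is large enough. Then the nodes send $\Omega(t/\varepsilon)$ qubits.

*Proof:* In case (a), the coordinator's messages do not depend on the input. We absorb them, together with all shared randomness, into a pure shared state $\psi$, giving any purifying register to the coordinator. In case (b), we bound the information for each value of the shared randomness and then average, so the shares are one-dimensional. In both cases node $j$ sends a single message of $\ell_j$ qubits. Put $\ell=\sum_j\ell_j$.

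1) *The input distribution.* Make the totals as equal as possible, and set
$$\rho=\frac{t^2}n,\qquad\eta=\frac{20t}n,\qquad d=\left\lfloor\frac1{13\varepsilon t}\right\rfloor,\qquad w=\left\lceil\frac{\varepsilon N}t\right\rceil .$$
The assumptions give $\eta\le\rho\le1/4$ and $d\rho\ge\log n$.

Choose $Z\in\{0,1\}^d$ uniformly. Given $Z$, draw independent bits $\xi_{i,j}$ with means $\rho+\eta Z_i$. Node $j$ holds $w\xi_{i,j}$ copies of each item $i\le d$, and pads with item $d+1$. If more than $12d\rho$ of its bits are 1, it holds only padding instead. This is a legal input for large $N$, since
$$12d\rho w\le\frac{12}{13}\cdot\frac Nn+12d\rho\le\lfloor N/n\rfloor .$$
By (1), the probability that any node has too many ones is at most $n^{-11}<0.01$.

Given $Z$, the sum $\sum_j\xi_{i,j}$ has mean $t^2+20tZ_i$ and variance at most $2t^2$. It deviates from its mean by $9t$ or more with probability at most $2/81$. Since $\varepsilon N\le wt$, comparing $Y_i/w$ with $t^2+10t$ recovers $Z_i$ with probability at least $2/3-2/81-0.01>0.6$.

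Let $X$ consist of the messages and the coordinator's share. By (I1),
$$\mathrm I(Z;X)\ge d/35. \tag{7}$$

2) *Erasing messages.* Let $\kappa=\rho$ in case (a), and $\kappa=0$ in case (b). Obtain $X'$ from $X$ by erasing each message independently with probability $\kappa$. The erasure pattern is visible in $X'$ and independent of $Z$. The expected number of erased qubits is $\kappa\ell$, so (I2) gives
$$\mathrm I(Z;X)\le\mathrm I(Z;X')+2\kappa\ell. \tag{8}$$

3) *The effect of one bit.* Fix $Z$ and let only node $j$ act. Consider its message together with all the other shares of $\psi$. Let $\delta_{i,j}$ be the squared Bures distance between the states of this system given $\xi_{i,j}=0$ and given $\xi_{i,j}=1$, averaging over the node's other bits. This number depends on $Z$ only through $Z_{-i}$.

The other shares alone are independent of the node's bits. By (I2), the whole system therefore has at most $2\ell_j$ bits of information about them. These bits are independent given $Z$, so (I1) and (I3) yield $\sum_i\rho\,\delta_{i,j}/2\le2\ell_j$. Thus, for every $Z$,
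$$\sum_{i,j}\delta_{i,j}\le4\ell/\rho. \tag{9}$$

4) *The effect of one item.* Fix $i$ and $Z_{-i}$. Averaged over its other bits, node $j$ applies one of two channels, according to $\xi_{i,j}$. Take isometries $V_j^0,V_j^1$ that implement these channels with a common discarded register.

The vectors $V_j^0\psi$ and $V_j^1\psi$ purify the two states of step 3. By Uhlmann's theorem, we can compose $V_j^1$ with a unitary on the discarded register so that the inner product of these vectors is real and $\|(V_j^1-V_j^0)\psi\|^2=\delta_{i,j}$.

The states of $X'$ given $Z_i=0$ and $Z_i=1$ are now the states $\omega(\rho)$ and $\omega(\rho+\eta)$ of Lemma 5.2. Using (I1), (I3), Cauchy–Schwarz and (9), we obtain
$$\mathrm I(Z;X')\le\mathbf E_Z\sum_{i=1}^d\eta\sqrt{\frac2\rho\sum_j\delta_{i,j}}\le\frac\eta\rho\sqrt{8d\ell}=\frac{20\sqrt{8d\ell}}t. \tag{10}$$

Combining (7), (8) and (10) gives
$$\frac d{35}\le2\kappa\ell+\frac{20\sqrt{8d\ell}}t .$$
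In case (a) we have $\kappa=n^{-1/2}=1/t^2$, and in case (b) we have $\kappa=0$. In both cases, $\ell=\Omega(dt^2)=\Omega(t/\varepsilon)$. ■

*Remarks:* The conditions on $t$ leave no gap in the table of Section I-C. If $t<20$ or $t/\varepsilon<26n\log n$, then Theorem 3.3 already gives $\Omega((n+t/\varepsilon)/\log n)$.

For the one-round upper bound with fixed message lengths, run the $g_1$ algorithm of [15] with parameter $\varepsilon/2$, so that its variance is at most $(\varepsilon N)^2/16$. Cap the sample sizes using (1). Counts are needed only for items sampled with probability 1, and can be rounded to within $\varepsilon N/(2n)$. The cost is $\tilde O(n+\sqrt n/\varepsilon)$, and the success probability is at least $3/4-2^{-20}$.

## VI. Remarks and Open Problems

We have determined the quantum communication cost of every normalized family of linear queries, and the cost of frequency estimation for every number of rounds. The bounds are tight up to logarithmic factors, for large $N$, in the model of Section I-A. Optimality holds for each query family separately, but it is worst-case over the data. Our lower bounds do not address message lengths chosen adaptively.

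The results concern communication only. We have not optimized local computation, and Lemma 4.2 searches for a maximum determinant. We also assume noiseless links, and it would be useful to know how much of the three-round saving survives message loss.

Two further questions remain. The first is to find a formula like (3) for two-round algorithms on general query families. The second concerns continuous tracking, where classical algorithms also pay a factor $\sqrt n$ [16]. Our algorithms measure the data at one moment, and we do not know whether quantum links can remove that factor when the answers must be maintained at all times.

## References

[1] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. In *Proc. TQC*, 2021.

[2] J. M. Arrazola and N. Lütkenhaus. Quantum communication with coherent states and linear optics. *Physical Review A*, 90:042335, 2014.

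[3] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

[4] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[5] J. Briët and P. Harremoës. Properties of classical and quantum Jensen–Shannon divergence. *Physical Review A*, 79:052311, 2009.

[6] R. Cleve, W. van Dam, M. Nielsen, and A. Tapp. Quantum entanglement and the communication complexity of the inner product function. In *Proc. QCQC*, 1998.

[7] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. In *Proc. STOC*, 2022.

[8] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications*, 3:1063, 2012.

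[9] A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *Journal of Physics A*, 41:255304, 2008.

[10] A. Gilyén, S. Arunachalam, and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In *Proc. SODA*, 2019.

[11] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

[12] M. Gragera Garcés and L. Pira. Quantum ring all-reduce: communication and privacy advantages for distributed learning. arXiv:2606.20344, 2026.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. In *Proc. STOC*, 2010.

[14] Z. Huang and K. Yi. The communication complexity of distributed ε-approximations. In *Proc. FOCS*, 2014.

[15] Z. Huang, K. Yi, Y. Liu, and G. Chen. Optimal sampling algorithms for frequency estimation in distributed data. In *Proc. IEEE INFOCOM*, 2011.

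[16] Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. In *Proc. PODS*, 2012.

[17] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95:050501, 2005.

[18] F. Le Gall and D. Suruga. Bounds on oblivious multiparty quantum communication complexity. arXiv:2210.15402, 2022.

[19] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[20] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[21] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the AMS*, 141:451–460, 2013.

[22] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *Proc. STOC*, 2013.

[23] A. Sørensen and K. Mølmer. Entanglement and quantum computation with ions in thermal motion. *Physical Review A*, 62:022311, 2000.

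[24] T. P. Spiller, K. Nemoto, S. L. Braunstein, W. J. Munro, P. van Loock, and G. J. Milburn. Quantum computation by communication. *New Journal of Physics*, 8:30, 2006.

[25] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[26] C. Weedbrook, S. Pirandola, R. García-Patrón, N. J. Cerf, T. C. Ralph, J. H. Shapiro, and S. Lloyd. Gaussian quantum information. *Reviews of Modern Physics*, 84:621, 2012.

[27] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *Proc. STOC*, 2012.

[28] Y. Yao and S. A. Jafar. The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements. arXiv:2305.03122, 2023.

[29] Q. Zhuang, Z. Zhang, and J. H. Shapiro. Distributed quantum sensing using continuous-variable multipartite entanglement. *Physical Review A*, 97:032329, 2018.
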